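# The minimax efficiency of loss function tests relative to generalized likelihood ratio tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hong and Lee [*Ann. Statist.* **41** (2013) 1166–1203] showed that their loss function test is more Pitman efficient than the generalized likelihood ratio (GLR) test with the same nonnegative kernel and bandwidth. We prove that the ranking is reversed when each test chooses its own kernel and bandwidth and must guarantee power over a Sobolev ball. We consider a simple null hypothesis in $p$-dimensional periodic Gaussian white noise, with symmetric nonnegative kernels that need not be products. Every quadratic loss test turns out to be a GLR test with another such kernel. For every $p$ and every smoothness $s>1/2$, some GLR test is strictly more efficient than all quadratic loss tests. For $p=1$ and $s\le1$, a GLR test is asymptotically minimax among all tests, including the constant. As $p\to\infty$, the best GLR efficiency tends to $1/\sqrt2$, while the best quadratic loss efficiency decays like $p^{-1/4}$, with an explicit constant. Under Hong and Lee's bandwidth condition, their other losses of at most exponential growth do no better.

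## 1. Introduction

The GLR test of Fan, Zhang and Zhang (2001) inserts a smoother into the likelihood and compares the result with the null likelihood. With a suitable bandwidth it attains the optimal rate of testing. Hong and Lee (2013) proposed instead to integrate a loss function of the smoothed residuals. For a kernel $K$ and a bandwidth $h\propto n^{-\omega}$ shared by both tests, they found the Pitman efficiency of their test relative to the GLR test to be

$$\left\{\frac{\int(2K-K*K)^2}{\int(K*K)^2}\right\}^{1/(2-p\omega)}. \tag{1.1}$$

This exceeds one for nonnegative kernels. They concluded that the GLR test lacks the optimality of the classical likelihood ratio test, and they left the optimal tuning of the two tests open.

The natural strengthening of (1.1) would say that the best loss function test beats the best GLR test. Pitman's criterion cannot decide this. It fixes the direction of the alternative, so either test can be improved indefinitely by multiplying its bandwidth by a large constant. We therefore compare the sample sizes needed to guarantee a given power over a smoothness class.

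We show that in Gaussian white noise, with symmetric nonnegative kernels, the strengthening is false. We prove a lower bound on the sample size of loss function tests that holds for all such kernels, and we construct GLR tests that beat it. The inequality is strict in every dimension when $s>1/2$. The ratio of the best sample sizes is of order $p^{1/4}$, and we determine its leading constant.

Our benchmark is Ermakov's (1990) sharp minimax theorem; see also Ingster and Suslina (2003). Ji and Nussbaum (2012) explain its analogy with Pinsker's (1980) theorem for estimation. Ermakov (2003) proved that quadratic kernel tests are minimax when the alternatives are defined through the norm of the smoothed signal. Those alternatives change with the kernel, so that result does not rank kernels or tests. Ghosh and Huang (1991) studied the choice of kernel for local power, and Zhang and Dette (2004) made power comparisons of the type (1.1). To our knowledge, the best minimax efficiency under the constraint $K\ge0$ has not been studied for either test. It leads to extremal problems with sign constraints on both a function and its Fourier transform, similar in form to those of Cohn and Elkies (2003).

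Section 2 describes the tests, and Section 3 introduces the efficiency criterion. Section 4 gives two optimality properties of the GLR family. Section 5 compares the families, and Section 6 concludes. The proofs are in the Appendix.

## 2. The two tests

We observe $dY(x)=g(x)\,dx+n^{-1/2}dW(x)$ on the torus $(\mathbb R/2\pi\mathbb Z)^p$, where $dx$ is the uniform probability measure. The function $g$ is the departure from the null regression function, so the hypothesis is $\mathbb H_0:g=0$. In the orthonormal basis $e_j(x)=\cos(j'x)+\sin(j'x)$ the data are

$$Y_j=\theta_j+n^{-1/2}\varepsilon_j,\qquad j\in\mathbb Z^p,$$

with independent standard normal $\varepsilon_j$. We write $\|\cdot\|$ for the norm of $L^2(\mathbb R^p)$.

**Assumption 1.** The kernel $K$ is an even, bounded probability density on $\mathbb R^p$. Its characteristic function $\varphi$ satisfies
$$\sum_{j\in\mathbb Z^p}\ \sup_{\xi\in j+[0,1]^p}\varphi(\xi)^2<\infty.$$

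**Assumption 2.** The loss $d$ is measurable, and $|d(z)-Dz^2|\le C|z|^3e^{C|z|}$ for some $D,C>0$ and all $z$.

The summability condition makes Riemann sums of $\varphi^2$ converge. It holds if $(1+|x|)^pK\in L^2$ or if $\varphi$ has compact support, so it covers the usual kernels and their products. Assumption 2 holds for every loss that satisfies Hong and Lee's Assumption A.5 and grows at most exponentially. This includes the truncated quadratic and linex losses.

The kernel estimator of $g$ is $\hat m_h=\sum_j\varphi(hj)Y_je_j$. The quadratic loss statistic is
$$n\int\hat m_h^2=n\sum_j\varphi(hj)^2Y_j^2.$$
Twice the log-likelihood ratio of $\hat m_h$ against zero is formally $n\sum_j(2\varphi-\varphi^2)(hj)Y_j^2$. After termwise centering, both statistics are convergent series

$$T(w,h)=\sum_jw(hj)(nY_j^2-1),\qquad w_{\rm LF}=\varphi^2,\qquad w_{\rm GLR}=2\varphi-\varphi^2. \tag{2.1}$$

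The test rejects when $T(w,h)>z_\alpha\sigma_h$, where $z_\alpha=\Phi^{-1}(1-\alpha)$ and
$$\sigma_h^2=2\sum_jw(hj)^2\sim2h^{-p}\|w\|^2\qquad(h\to0).$$
Its level tends to $\alpha$ by Lyapunov's theorem. For a general loss we use
$$T_d=\frac nD\int d(\hat m_h)-\sum_j\varphi(hj)^2,$$
with the same critical value as for the quadratic loss.

## 3. A minimax approach

Fix $s>0$ and $0<\alpha<\beta<1$, and consider the alternatives

$$\mathbb H_A(\rho):\qquad\sum_j\theta_j^2\ge\rho^2,\qquad\sum_j|j|^{2s}\theta_j^2\le1 .$$

For $\tau>0$, define $\rho_n$ by $n=\tau\rho_n^{-2-p/(2s)}$. The *cost* of a kernel test is the infimum of those $\tau$ for which some bandwidths $h_n\to0$ give
$$\liminf_{n\to\infty}\ \inf_{\mathbb H_A(\rho_n)}\Pr(\text{reject})\ge\beta .$$
Thus the cost is the constant in the required sample size. Let $\tau_*$ be the corresponding infimum over all tests of asymptotic level $\alpha$. The *minimax efficiency* of a test is $\tau_*$ divided by its cost.

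Put $\ell(\xi)=1-|\xi|^{2s}$, with positive part $\ell_+$, and define

$$\operatorname{eff}(w)=\frac{\|\ell_+\|}{\|w\|}\,\sup\left\{aB^{p/2}:\ a,B>0,\ \ w(\xi)\ge a\,\ell(\xi/B)\text{ for all }\xi\right\}. \tag{3.1}$$

This quantity is unchanged by dilations and positive multiples of $w$.

**Theorem 1 (Minimax efficiency).** *Suppose Assumption 1 holds.*

(i) *The quadratic loss test and the GLR test have minimax efficiencies $\operatorname{eff}(\varphi^2)$ and $\operatorname{eff}(2\varphi-\varphi^2)$, respectively.*

(ii) *If Assumption 2 holds and the bandwidths must satisfy $nh^{2p}\to\infty$, the test based on $T_d$ has minimax efficiency at most $\operatorname{eff}(\varphi^2)$.*

Theorem 1 is a standard calculation with Gaussian quadratic forms. The condition in (ii) corresponds to Hong and Lee's $\omega<1/(2p)$. Bandwidths of the optimal order $n^{-2/(4s+p)}$ satisfy it when $s>3p/4$.

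We study

$$E_{\rm LF}(p,s)=\sup_K\operatorname{eff}(\varphi^2),\qquad E_{\rm GLR}(p,s)=\sup_K\operatorname{eff}(2\varphi-\varphi^2),$$

where $K$ ranges over the kernels satisfying Assumption 1. Every upper bound on $E_{\rm LF}$ also applies to the tests in Theorem 1(ii).

## 4. Optimality properties of the GLR test

Write $1-\sqrt{1-t}=\sum_{l\ge1}c_lt^l$. The coefficients are positive and sum to one; they form a distribution of Sibuya (1979).

**Theorem 2 (Loss function tests are GLR tests).** *Let $L$ satisfy Assumption 1, with characteristic function $\psi$. Then $L^\dagger=\sum_{l\ge1}c_lL^{*l}$ satisfies Assumption 1, and its GLR weight is $\psi$. In particular, for every $n$ and $h$, the quadratic loss test with kernel $K$ is the GLR test with kernel $(K*K)^\dagger$.*

Hence no criterion can prefer the family of quadratic loss tests to the family of GLR tests.

The construction also bears on Hong and Lee's time series model when $p=1$. If $K$ satisfies their Assumption A.4, so does $\tilde K=(K*K)^\dagger$, and $2\tilde K-\tilde K*\tilde K=K*K$. The noncentrality in their Theorem 3 is therefore the same for the GLR test with $\tilde K$ as for the loss function test with $K$. A change of kernel recovers the whole gain (1.1).

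**Theorem 3 (Exact minimaxity).** *Let $p=1$ and $0<s\le1$. Then $\varphi(\xi)=(1-|\xi|^s)_+$ is the characteristic function of a Lipschitz kernel satisfying Assumption 1. The GLR test with this kernel has minimax efficiency one.*

For $s=1$ this is the Fejér kernel $(1-\cos u)/(\pi u^2)$. The reason behind the theorem is the identity $2\varphi-\varphi^2=\ell_+$: the likelihood ratio converts Pinsker's optimal filter into Ermakov's optimal test.

## 5. Relative efficiency

Theorem 2 gives $E_{\rm LF}\le E_{\rm GLR}$. The next result shows that the inequality is strict.

**Theorem 4 (Strict reversal).** *For every $p\ge1$ and $s>1/2$,*
$$E_{\rm LF}(p,s)<E_{\rm GLR}(p,s).$$

A single GLR test therefore saves a fixed fraction of the sample relative to all quadratic loss tests. For $p=1$ and $1/2<s\le1$, a GLR test is exactly minimax, while the loss function tests are bounded away from minimaxity.

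The gap can be modest in low dimension. For $p=s=1$, the Gaussian kernel gives $\operatorname{eff}(\varphi^2)\approx0.95$. Our main result shows that the ratio is unbounded as the dimension grows. Let

$$\Gamma(x)=\frac{(1+x)^{1+2/x}}{2+x},\qquad x>0 .$$

This positive continuous function tends to $e^2/2$ at zero and to $1$ at infinity.

**Theorem 5 (Sharp bounds in high dimension).** *As $p\to\infty$, uniformly in $s>1/2$,*

$$\text{(i)}\quad E_{\rm LF}(p,s)\sim\Gamma(4s/p)^{1/2}\left(\frac3{2\pi p}\right)^{1/4},\qquad\qquad\text{(ii)}\quad E_{\rm GLR}(p,s)\to\frac1{\sqrt2}.$$

The best quadratic loss test thus needs asymptotically $(\pi p/6)^{1/4}\,\Gamma(4s/p)^{-1/2}$ times as many observations as the best GLR test. The uniformity in $s$ includes the range $s>3p/4$.

The difference has a simple explanation. The squared optimal weight $\ell_+^2$ concentrates on a shell of frequencies of relative width $1/p$. Positivity of $K$ prevents $\varphi^4$ from concentrating in this way on a shell narrower than $p^{-1/2}$. The GLR weight, in contrast, is nearly linear in $K$ when $p$ is large. We can therefore use a corrected version of the positive part of the optimal signed kernel, which costs a factor of two in variance.

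## 6. Conclusion

In Gaussian white noise with symmetric nonnegative kernels, the advantage (1.1) depends on forcing the two tests to share their tuning. With separate tuning, the GLR family contains the quadratic loss family. It is strictly better over Sobolev balls with $s>1/2$, by a factor of order $p^{1/4}$.

Three restrictions matter. First, nonnegativity is essential, since with signed kernels both statistics can have the weight $\ell_+$. Second, our upper bounds cover product kernels, but for $p\ge2$ the GLR kernels we construct need not be products. Third, we have not extended the minimax comparison to dependent data or composite null hypotheses.

## Mathematical appendix

Let $\omega_p$ be the area of the unit sphere. Put $x_0=4s/p$ and $t_0=(1+x_0)^{-1/(2s)}$. Elementary calculations give

$$C_0:=\max_{t>0}t^{p/2}(1-t^{2s})=t_0^{p/2}(1-t_0^{2s})=x_0(1+x_0)^{-1-1/x_0},$$

$$\frac{\|\ell_+\|^2}{\omega_p}=\frac{8s^2}{p(p+2s)(p+4s)}=\frac{C_0^2\,\Gamma(x_0)}p. \tag{A.1}$$

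Set $\mu=p/2$ and $\nu=\mu-1$. We use the Fourier transform
$$\mathcal FF(\xi)=(\mu/2\pi)^{p/2}\int e^{-i\mu x'\xi}F(x)\,dx,$$
which is unitary and is an involution on even functions. The $N(0,\epsilon I)$ density is denoted by $N_\epsilon$. The constants $C$ and $c$ may change from line to line.

### Proof of Theorem 1

We allow $w$ to be either weight in (2.1), or $\ell_+$. Write $\rho=\rho_n$ and $R=\rho^{-1/s}$. Then $n\rho^2=\tau R^{p/2}$, and the smoothness constraint reads $\sum|j/R|^{2s}\theta_j^2\le\rho^2$.

Under $\theta$, the statistic is the sum of its null version, the shift $S=n\sum w(hj)\theta_j^2$, and a centered normal term of variance $4n\sum w(hj)^2\theta_j^2$. Put
$$u=\frac{\tau C_0}{\sqrt2\,\|\ell_+\|}.$$

*Attainable power.* Suppose $w\ge a\ell(\cdot/B)$, and take $h=t_0B/R$. On $\mathbb H_A(\rho)$ we have $S\ge na(1-t_0^{2s})\sum\theta_j^2$. The normal term therefore has variance $O(S)$, and it is $o_p(S)$ uniformly. Also
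$$S/\sigma_h\ge u\,aB^{p/2}\|\ell_+\|/\|w\|+o(1).$$
So the limiting minimum power can be made arbitrarily close to $\Phi(u\operatorname{eff}(w)-z_\alpha)$, or larger.

*No bandwidth does better.* Pass to a subsequence along which $hR\to\eta\in[0,\infty]$.

Suppose $\eta<\infty$. Let $V(t)$ be the infimum of $\int w(\eta\xi)\,\pi(d\xi)$ over finitely supported probability measures with $\int|\xi|^{2s}d\pi\le t$. Take such a $\pi$ with $t=1$. For each atom $\xi$, round the coordinates of $R\xi$ toward zero to obtain $j$, and set $\theta_j^2=\rho^2\pi\{\xi\}$. This alternative lies in $\mathbb H_A(\rho)$. The normal term is $o_p(\sigma_h)$, and
$$\frac S{\sigma_h}\to\frac{\tau\eta^{p/2}}{\sqrt2\,\|w\|}\int w(\eta\xi)\,d\pi .$$
It suffices to prove
$$\eta^{p/2}V(1)\le C_0\operatorname{eff}(w)\|w\|/\|\ell_+\|. \tag{A.2}$$

We may assume $\eta>0$ and $V(1)>0$. The function $V$ is finite, convex and nonincreasing. A supporting line at $1$, applied to point masses, gives
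$$w(\eta\xi)\ge a-c|\xi|^{2s},\qquad c\ge0,\quad a=V(1)+c.$$
Here $c>0$, because $w$ vanishes at infinity. With $t^{2s}=c/a$ and $B=\eta/t$, this says $w\ge a\ell(\cdot/B)$. Since $\eta^{p/2}V(1)=aB^{p/2}t^{p/2}(1-t^{2s})$, (A.2) follows.

Suppose $\eta=\infty$. The summability condition gives $h^p\sum_{|j|\ge R/2}w(hj)^2\to0$. Hence some $j$ with $R/2\le|j|\le R$ has $w(hj)=o((hR)^{-p/2})$. Against $g=\rho e_j$ the power tends to $\alpha$.

*The benchmark.* We recall the classical bound $\Phi(u-z_\alpha)$ for arbitrary tests [Ermakov (1990)]. Fix $t>t_0$. Let the $\theta_j$ have independent random signs, with $\theta_j^2\propto\ell_+(tj/R)$ and $\sum\theta_j^2=\rho^2$. Because $\int|\xi|^{2s}\ell_+=t_0^{2s}\int\ell_+$, these vectors lie in $\mathbb H_A(\rho)$ for large $n$.

The log-likelihood ratio of the mixture is $\sum_j\{\log\cosh(n|\theta_j|Y_j)-n\theta_j^2/2\}$. As $\max_jn\theta_j^2\to0$, its null limit is $N(-u_t^2/2,u_t^2)$, where
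$$u_t^2=\lim\frac{n^2}2\sum\theta_j^4=\frac{\tau^2t^p\|\ell_+\|^2}{2(\int\ell_+)^2}.$$
We have $u_t\to u$ as $t\downarrow t_0$, so the Neyman–Pearson lemma gives the bound. The weight $\ell_+$ attains it. Since $u$ is proportional to $\tau$, part (i) follows.

*Other losses.* Take $w=\varphi^2$. Under the null and under each alternative used to bound its power, $M=\sup_x|E\hat m_h(x)|$ satisfies $M\to0$ and $nM^2=O(S)=O(\sigma_h)$. The pointwise variance of $\hat m_h$ is $O(1/(nh^p))$. By Assumption 2,
$$E|T_d-T(\varphi^2,h)|\le Cn\{M^3+(nh^p)^{-3/2}\}=o(\sigma_h)$$
when $nh^{2p}\to\infty$. The same power bounds therefore hold for $T_d$. ∎

### Proof of Theorem 2

The function $L^\dagger$ is an even probability density. It inherits any upper bound and any Lipschitz constant of $L$. Its characteristic function $\psi^\dagger=1-\sqrt{1-\psi}$ satisfies $|\psi^\dagger|\le|\psi|$, so Assumption 1 holds. Finally, $2\psi^\dagger-(\psi^\dagger)^2=1-(1-\psi^\dagger)^2=\psi$. ∎

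### Proof of Theorem 3

For $s\le1$, the function $\varphi$ is convex on $(0,\infty)$. It is therefore a characteristic function by Pólya's criterion [Lukacs (1970)]. It has compact support, so its density is bounded and Lipschitz and satisfies Assumption 1. Since $2\varphi-\varphi^2=\ell_+$, we may take $a=B=1$ in (3.1). ∎

### Proof of Theorem 4

Define the nonempty closed convex set
$$\mathcal W=\{w\in L^2\text{ real and even}:\ \mathcal Fw\ge0\text{ and }w\ge\ell\text{ a.e.}\},$$
and let $w_0$ be its unique element of least norm. The theorem follows from two lemmas.

**Lemma A.1.** *Every $w\in\mathcal W$ satisfies $E_{\rm GLR}\ge\|\ell_+\|/\|w\|$.*

**Lemma A.2.** *If $s>1/2$, then $w_0$ is negative on a set of positive measure.*

Indeed, if $\varphi^2\ge a\ell(\cdot/B)$, then $\varphi^2(B\,\cdot)/a$ belongs to the closed convex set $\mathcal W_+=\mathcal W\cap\{w\ge0\}$. Hence $E_{\rm LF}\le\|\ell_+\|/\min_{\mathcal W_+}\|w\|$. By Lemma A.2 and the uniqueness of $w_0$, this minimum exceeds $\|w_0\|$. Now apply Lemma A.1 to $w_0$. ∎

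**Proof of Lemma A.1.** Let $w_\epsilon(\xi)=e^{-\epsilon|\xi|^2}(w*N_\epsilon)(\xi)$, so that $\|w_\epsilon\|\le\|w\|$. Its Fourier transform is a Gaussian convolved with a nonnegative integrable function. Thus $w_\epsilon/w_\epsilon(0)$ is the characteristic function of a kernel satisfying Assumption 1. By Theorem 2 it is a GLR weight.

For every $\delta>0$ we have $|\xi+y|^{2s}\le(1+\delta)|\xi|^{2s}+C_\delta|y|^{2s}$. Consequently
$$w*N_\epsilon\ge\ell*N_\epsilon\ge a_\epsilon\ell(\cdot/B_\epsilon),$$
with $a_\epsilon,B_\epsilon\to1$ as $\epsilon\to0$. Considering $|\xi|\le B_\epsilon$ and $|\xi|>B_\epsilon$ separately gives $w_\epsilon\ge a_\epsilon e^{-\epsilon B_\epsilon^2}\ell(\cdot/B_\epsilon)$. Let $\epsilon\to0$ in (3.1). ∎

**Proof of Lemma A.2.** Suppose $w_0\ge0$, and put $k=\mathcal Fw_0$. Let $\mathbb B$ be the closed unit ball, and let
$$\mathcal V=\{\mathcal Ff:\ f\ge0\text{ even},\ f\in L^1\cap L^2\}.$$

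If $v\in\mathcal V$ and $v>\ell$ on $\mathbb B$, then $(1-\epsilon)w_0+\epsilon v\in\mathcal W$ for small $\epsilon$. To see this, note that $v\ge\ell$ on a slightly larger ball. Outside that ball, $\ell$ is bounded above by a negative constant, $v$ is bounded and $w_0\ge0$. Minimality of $w_0$ now gives $\langle v,w_0\rangle\ge\|w_0\|^2$. Adding a small Gaussian extends this inequality to all $v\in\mathcal V$ with $v\ge\ell$ on $\mathbb B$.

This constraint is strictly feasible in $C(\mathbb B)$. The Lagrange multiplier theorem for convex programs [Luenberger (1969), Section 8.3] therefore gives a finite measure $\lambda\ge0$ on $\mathbb B$ such that
$$\langle v,w_0\rangle+\int(\ell-v)\,d\lambda\ge\|w_0\|^2\qquad\text{for all }v\in\mathcal V.$$
We may take $\lambda$ even. Choosing $v=0$ gives $\int\ell\,d\lambda\ge\|k\|^2$. Since $\mathcal V$ is a cone, we also have $\langle v,w_0\rangle\ge\int v\,d\lambda$ on $\mathcal V$. This means $k\ge\mathcal F\lambda$ a.e., and hence $k\ge(\mathcal F\lambda)_+$.

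Convolving $w_0$ with $N_\epsilon$ multiplies $k$ by a factor in $(0,1]$. Therefore
$$\|k\|^2\le\int\ell\,d\lambda\le\liminf_{\epsilon\to0}\int w_0*N_\epsilon\,d\lambda\le\int k\,(\mathcal F\lambda)_+\le\|k\|^2 .$$
It follows that $k=(\mathcal F\lambda)_+$ a.e.

Thus $k$ is bounded and continuous and has a nonnegative transform, so it is a multiple of a characteristic function. Near the origin it equals the entire function $\mathcal F\lambda$. A characteristic function that is analytic near zero comes from a law with an exponential moment, and is then real analytic everywhere [Lukacs (1970), Chapter 7, applied to the coordinates]. Hence $k=\mathcal F\lambda$ on $\mathbb R^p$.

It follows that $\lambda=w_0\,d\xi$. So $w_0$ vanishes outside $\mathbb B$ and $\int w_0(w_0-\ell)=0$, which forces $w_0=\ell_+$.

Then $f(t)=(1-|t|^{2s})_+$ is the characteristic function of a random variable $X$. Since $s>1/2$,
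$$E|X|=\frac2\pi\int_0^\infty\frac{1-f(t)}{t^2}\,dt<\infty .$$
This makes $f$ continuously differentiable, which is false at $t=1$. ∎

### Proof of Theorem 5

Let $\Lambda(z)=\int_z^1\sqrt{1-t^2}\,dt/t$ for $0<z\le1$, and $\Lambda(z)=0$ for $z>1$. For $z>1$ put $q=q(z)=\sqrt{z^2-1}$. We use the following classical facts about Bessel functions [Watson (1944), Chapter 8 and Section 13.74; Landau (2000)]. For $m\ge1$ and $z>0$,

$$|J_m(mz)|\le e^{-m\Lambda(z)},\qquad|J_m(mz)|\le C\min\{m^{-1/3},\ m^{-1/2}|z^2-1|^{-1/4}\}. \tag{A.3}$$

As $m\to\infty$, uniformly on compact subsets of $(0,1)$ and of $(1,\infty)$ respectively,

$$J_m(mz)=\frac{e^{-m\Lambda(z)}\{1+O(1/m)\}}{\sqrt{2\pi m}\,(1-z^2)^{1/4}}, \tag{A.4}$$

$$\sqrt m\,J_m(mz)=\sqrt{\frac2{\pi q}}\,\cos\{m(q-\arctan q)-\pi/4\}+O(1/m). \tag{A.5}$$

#### Part (i)

Let $\Omega(r)\propto r^{-\nu}J_\nu(r)$, with $\Omega(0)=1$, be the characteristic function of the uniform law on the unit sphere. Put $r_p=\nu\sqrt3/2$ and define
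$$A_p(u)=\frac{r^{p/4}\Omega(r)}{r_p^{p/4}\Omega(r_p)},\qquad r=r_pe^{u/\sqrt p}.$$

**Lemma A.3.** (a) *$A_p(u)\to A(u)=e^{-3u^2/8}$ locally uniformly, and $|A_p(u)|\le Ce^{-|u|}$ for large $p$.*

(b) *For a probability measure $F$ on $(0,\infty)$, let $v(u)=r^{p/4}\int\Omega(rt)F(dt)$, with $r$ as above. Then, uniformly in $F$,*
$$(\sup v_+)^4\le\left\{\sqrt{3/(2\pi)}+o(1)\right\}\int v^4\,du .$$

*Upper bound.* Suppose $\varphi^2\ge a\ell(\cdot/B)$. The function $\varphi$ is real and continuous, equals one at zero, and has no zero in $|\xi|<B$. Hence $\varphi\ge\sqrt{a\ell(\cdot/B)}$ on that ball.

The rotational average $\bar\varphi$ satisfies the same inequality, and $\int\bar\varphi^4\le\int\varphi^4$. Moreover $\bar\varphi(r)=\int\Omega(rt)F(dt)$, where $F$ is the law of the radius under $K$. The corresponding $v$ satisfies
$$(\sup v_+)^4\ge a^2B^pC_0^2,\qquad\int v^4du\le\sqrt p\,\|\varphi^2\|^2/\omega_p .$$
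Lemma A.3(b) and (A.1) give
$$\operatorname{eff}(\varphi^2)^2\le\{1+o(1)\}\,\Gamma(x_0)\sqrt{3/(2\pi p)},$$
uniformly in $K$ and $s$.

*Attainment.* Take $B=r_p$. For $-p^{-1/4}\le u\le0$,
$$\Omega(r)^2=\Omega(B)^2A_p(u)^2(r/B)^{-p/2}\ge\{1-o(1)\}\,\Omega(B)^2\,\ell(r/B)/C_0. \tag{A.6}$$
The function $\Omega$ is positive and decreasing on $[0,\nu]$, because $J_\nu$ and $J_{\nu+1}$ are positive on $(0,\nu]$. For $u<-p^{-1/4}$ we therefore have $\Omega(r)^2\ge\frac12\Omega(B)^2\exp(p^{1/4}/2)$. Since $1/C_0\le Cp$ for $s>1/2$, the inequality in (A.6) holds there too. It is trivial for $r>B$.

We also have
$$\|\Omega^2\|^2=\omega_pB^p\Omega(B)^4p^{-1/2}\int A_p^4,\qquad\int A_p^4\to\sqrt{2\pi/3}.$$
Substituting in (3.1) gives $\operatorname{eff}(\Omega^2)^2\ge\{1-o(1)\}\Gamma(x_0)\sqrt{3/(2\pi p)}$.

Finally, $\Omega(|\xi|)e^{-\epsilon|\xi|^2}$ is the characteristic function of a kernel satisfying Assumption 1. This modification decreases the norm and changes $a$ by the factor $e^{-2\epsilon B^2}$. Letting $\epsilon\to0$ proves (i). ∎

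**Proof of Lemma A.3.** (a) With $r=\nu z$, the function $A_p$ is proportional to $z^{(1-\nu)/2}J_\nu(\nu z)$. Put $\Psi(y)=-y/2-\Lambda(e^y)$. Then
$$\Psi'(y)=\sqrt{(1-e^{2y})_+}-1/2.$$
So $\Psi$ is concave, with its maximum at $y_0=\log(\sqrt3/2)$ and $\Psi''(y_0)=-3/2$.

On a fixed neighborhood of $y_0$, (A.4) gives the stated limit and the bound $Ce^{-cu^2}$. Outside it, the first bound in (A.3) gives $|A_p|\le C\sqrt\nu\,e^{-c\nu|y-y_0|}\le Ce^{-|u|}$.

(b) The substitution $x=\sqrt p\log t$ gives $v(u)=\int A_p(u+x)M(dx)$ for a nonnegative measure $M$. Let
$$H_p(x)=\int A_p(u+x)A_p(u)^3du.$$
This is a positive multiple of $\int_{\mathbb R^p}\Omega(t|\xi|)\Omega(|\xi|)^3d\xi$. For large $p$, $\Omega^3$ is integrable on $\mathbb R^p$, so the integrand is an integrable characteristic function. Its integral is therefore nonnegative, and $H_p\ge0$ everywhere.

By Fubini's theorem and Hölder's inequality, for every real $y$,
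$$\int H_p(x+y)M(dx)=\int v(u+y)A_p(u)^3du\le\|v\|_4\|A_p\|_4^3, \tag{A.7}$$
where the norms are on $\mathbb R$. By (a), $H_p$ converges locally uniformly to
$$H(x)=\|A\|_4^4\,e^{-9x^2/32}\ge\|A\|_4^4A(x).$$
In particular, (A.7) shows that $M$ gives mass at most $C\|v\|_4$ to every unit interval.

Fix $U$, and split the integral defining $v(y)$ at $|x+y|=U$. Use (A.7) on the inner part and the exponential bound on the outer part. This gives
$$v(y)\le\{\|A\|_4^{-1}+o(1)+Ce^{-U}\}\|v\|_4 .$$
Let $p\to\infty$ and then $U\to\infty$, and note that $\|A\|_4^4=\sqrt{2\pi/3}$. ∎

#### Part (ii)

For a radial function $F$, define its *profile* by $F^\circ(z)=z^\mu F(z)$, $z>0$. Write $\|U\|_*^2=\int_0^\infty U^2dz/z$. Then $\|F\|^2=\omega_p\|F^\circ\|_*^2$, and

$$(\mathcal FF)^\circ(r)=\int_0^\infty\mu rz\,J_\nu(\mu rz)F^\circ(z)\,\frac{dz}z. \tag{A.8}$$

Call a radial $G\in L^2$ *doubly nonnegative* if $G\ge0$ and $\mathcal FG\ge0$. These functions form a closed convex cone, invariant under dilations and under $\mathcal F$. We use them to correct errors without violating either sign constraint.

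For a function $U\ge0$, put $U^\sharp(z)=\sup\{U(z'):|\log(z'/z)|<p^{-1/2}\}$.

**Lemma A.4.** (a) *If $\|U^\sharp\|_*<\infty$, there is a doubly nonnegative $G$ with $G^\circ\ge U$ and $\|G^\circ\|_*\le C\|U^\sharp\|_*$, where $C$ is an absolute constant.*

(b) *Let $b\ge0$ range over a uniformly Lipschitz family supported in a fixed compact subset of $(0,\infty)$. There are doubly nonnegative $G$ with $G^\circ\ge b$ and $\|G^\circ-b\|_*\to0$ uniformly as $p\to\infty$.*

Now set
$$\gamma=\frac\mu{\mu+2s},\qquad c_*=\frac{\sqrt\mu}{1-\gamma},\qquad k=\mathcal F(c_*\ell_+).$$
By (A.1),
$$\|k^\circ\|_*^2=\frac{p+4s}{4(p+2s)}\in[1/4,1/2].$$
For $z>1$, let $\Theta=\mu(q-\arctan q)-\pi/4$ and $\vartheta=\arctan(\gamma q)$. Note that $z\Theta'(z)=\mu q$.

**Lemma A.5.** *For every $\epsilon>0$ there is a nonnegative $\chi\in C_c^\infty(1,\infty)$ with the following property. Put $b=\chi\,(1+\gamma^2q^2)^{-1/2}$. For all large $p$ and all $s>0$, there is a doubly nonnegative $G_1$ such that*
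$$|k^\circ-b\cos(\Theta-\vartheta)|\le G_1^\circ,\qquad\|G_1^\circ\|_*\le\epsilon .$$

Fix $\epsilon$ and this $\chi$. On the support of $\chi$, the derivatives of $b$ and $\vartheta$ are bounded uniformly in $\gamma\in[0,1]$. All estimates below are therefore uniform in $s$. The constants implicit in $O(\epsilon)$ are absolute.

Let $P$ be continuous and $2\pi$-periodic, with mean $\bar P$. Trigonometric approximation and integration by parts give
$$\int b^2P(\Theta-\vartheta)\,dz/z=\bar P\,\|b\|_*^2+o(1).$$
Hence, for large $p$,
$$\|k^\circ\|_*=\|b\|_*/\sqrt2+O(\epsilon),\qquad\|k_+^\circ\|_*=\|b\|_*/2+O(\epsilon). \tag{A.9}$$
As $\epsilon$ is arbitrary, $\|k_+\|/\|k\|\to1/\sqrt2$.

*Upper bound.* Suppose $w=2\varphi-\varphi^2\ge a\ell(\cdot/B)$. After rescaling the kernel we may take $B=1$. Since $w\le2\varphi$ and $\mathcal F\varphi\ge0$,
$$a\|\ell_+\|^2\le2\langle\varphi,\ell_+\rangle\le2\|\varphi\|\,\|(\mathcal F\ell_+)_+\| .$$
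The sharp Young inequality [Beckner (1975)] and Hölder's inequality give
$$\|K*K\|\le(16/27)^{p/4}\|K\|_{4/3}^2\le(16/27)^{p/4}\|K\|.$$
Thus $\|w\|\ge\{2-(16/27)^{p/4}\}\|\varphi\|$. It follows that
$$\operatorname{eff}(w)\le\{1+o(1)\}\,\|k_+\|/\|k\|=1/\sqrt2+o(1),$$
uniformly in $K$.

*Construction.* Choose an even, $\pi$-periodic trigonometric polynomial $P$ with
$$|\cos t|\le P(t)\le|\cos t|+\epsilon.$$
Then $P-\bar P$ contains only harmonics $\cos jt$ with $j\ge2$. Let $F$ be the radial function with profile
$$F^\circ=b\,\{P(\Theta-\vartheta)-\bar P\}.$$
We claim that there is $r_0>1$, depending only on $\chi$, such that
$$|(\mathcal FF)^\circ(r)|\le Cr\mu^{-1/3}\quad(r\le r_0),\qquad|(\mathcal FF)^\circ(r)|\le Cr\mu\quad(r>r_0). \tag{A.10}$$

The second bound is immediate from (A.8). For the first, consider the operator
$$\mathcal D=(z\,d/dz)^2+\mu^2r^2z^2-\nu^2.$$
It is symmetric with respect to $dz/z$ and annihilates $J_\nu(\mu rz)$. For each harmonic $j\ge2$ of $P$, put
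$$S_j(z)=(r^2-1)z^2-(j^2-1)q^2.$$
If $r_0$ is close enough to one, then $S_j\le-c<0$ on the support of $\chi$ for all $r\le r_0$. Let $f=zb\,e^{-ij\vartheta}/S_j$. Using $z\Theta'=\mu q$ and $\nu^2=\mu^2+O(\mu)$, we obtain
$$\mathcal D(fe^{ij\Theta})=\mu^2zb\,e^{ij(\Theta-\vartheta)}+O(\mu),$$
where the remainder is supported in the support of $\chi$. Integrate against $J_\nu(\mu rz)\,dz/z$. The left side gives zero, and $|J_\nu|\le C\mu^{-1/3}$, so
$$\int zb\,e^{ij(\Theta-\vartheta)}J_\nu(\mu rz)\,\frac{dz}z=O(\mu^{-4/3}).$$
Together with (A.8), this proves (A.10).

By Lemma A.4 there are doubly nonnegative $G_2$ and $G_3$ such that
$$G_2^\circ\ge\bar Pb,\qquad\|G_2^\circ-\bar Pb\|_*=o(1),$$
$$\mathcal FG_3\ge|\mathcal FF|\ \text{ on }|\xi|\le r_0,\qquad\|G_3^\circ\|_*=o(1).$$
Define
$$\tilde k=k+F+G_1+G_2+G_3 .$$
This function is nonnegative, because its profile is at least $b\,(\cos+P)(\Theta-\vartheta)\ge0$.

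We next check that $\mathcal F\tilde k\ge c_*\ell$. For $r\le r_0$ we have $\mathcal F\tilde k\ge c_*\ell_+$. For $r>r_0$ we have $c_*(r^{2s}-1)\ge\mu^{3/2}\log r_0$. Hence, for large $p$,
$$(\mathcal F\tilde k)^\circ(r)\ge-Cr\mu\ge c_*(1-r^{2s})r^\mu .$$
Therefore $\mathcal F\tilde k/c_*\in\mathcal W$.

Finally, $\tilde k^\circ$ differs from $b\,(\cos+P)(\Theta-\vartheta)$ by $O(\epsilon)$ in norm. The mean of $(\cos t+|\cos t|)^2$ is one. By (A.9),
$$\|\tilde k^\circ\|_*=\|b\|_*+O(\epsilon)=\sqrt2\,\|k^\circ\|_*+O(\epsilon).$$
Lemma A.1 now gives $E_{\rm GLR}\ge\|k\|/\|\tilde k\|\ge1/\sqrt2-O(\epsilon)$ for large $p$. This proves (ii). ∎

**Proof of Lemma A.4.** Let $\kappa(z)\propto z^\mu e^{-\mu z^2/2}$ be a probability density with respect to $dz/z$. Under $\kappa$, the variable $\sqrt p\log z$ converges in law to $N(0,1)$.

Let $\star$ denote multiplicative convolution. If $f\ge0$ and $\|f\|_*<\infty$, then $\kappa\star f$ is the profile of a scale mixture of Gaussians, and $\|\kappa\star f\|_*\le\|f\|_*$. Such a mixture is doubly nonnegative.

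The set $|\log z|<p^{-1/2}$ has $\kappa$-mass at least some $c>0$. Hence $c^{-1}\kappa\star U^\sharp\ge U$, which proves (a).

For (b), $\kappa\star b\to b$ both uniformly and in $\|\cdot\|_*$. Apply (a) to $(b-\kappa\star b)_+$, which is uniformly small and supported in the fixed compact set. Add the resulting profile to $\kappa\star b$. ∎

**Proof of Lemma A.5.** By (A.8), the transform of the indicator of the ball of radius $r$ has profile $r^\mu J_\mu(\mu rz)$. Also
$$\ell_+(\xi)=\int_0^1\mathbf 1(|\xi|\le r)\,2sr^{2s-1}dr.$$
Consequently
$$k^\circ(z)=E\{\sqrt\mu\,J_\mu(\mu zZ)\},\qquad Z=e^{-\gamma X/\mu}, \tag{A.11}$$
where $X$ is standard exponential.

Let $\chi$ be $\sqrt{2/(\pi q)}$ times a smooth cutoff. The cutoff takes values in $[0,1]$, has compact support in $(1,\infty)$, and equals one on $[1+\delta,1/\delta]$. Put
$$U(z)=|\sqrt\mu\,J_\mu(\mu z)-\chi(z)\cos\Theta(z)|.$$
We bound $\|U^\sharp\|_*^2$ by splitting $U$ into four pieces and using (A.3) and (A.5).

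- For $z\le1-\delta$, $U\le\sqrt\mu\,e^{-\mu\Lambda(z)}$. This contributes $o(1)$.
- For $|z-1|\le\delta$, $U\le C\min(\mu^{1/6},|z-1|^{-1/4})$. This contributes at most $C(\mu^{1/3}p^{-1/2}+\delta^{1/2})$.
- On $[1+\delta,1/\delta]$, $U=O(1/\mu)$. This contributes $o(1)$.
- For $z\ge1/\delta$, $U\le Cz^{-1/2}$. This contributes at most $C\delta$.

For small $\delta$ and large $p$, Lemma A.4(a) gives a doubly nonnegative $G$ with $G^\circ\ge U$ and $\|G^\circ\|_*\le\epsilon/2$. The average $E\,G^\circ(zZ)$ is again the profile of a doubly nonnegative function, with norm at most $\epsilon/2$. By (A.11), it dominates
$$|k^\circ(z)-E\{\chi(zZ)\cos\Theta(zZ)\}|.$$

Next, uniformly in $z$,
$$\chi(zZ)\cos\Theta(zZ)=\chi(z)\cos\{\Theta(z)-\gamma Xq(z)\}+O\{(X+X^2)/\mu\}.$$
This follows from Taylor's formula when $X\le\sqrt\mu$, and from boundedness otherwise. Since $Ee^{-i\gamma qX}=(1+i\gamma q)^{-1}$, the main term has expectation $b\cos(\Theta-\vartheta)$.

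The expected remainder is $O(1/\mu)$ and vanishes for $z\le1$. For $z>z_1=\max\operatorname{supp}\chi$, it is at most $C\Pr(Z\le z_1/z)\le C(z_1/z)^\mu$ in absolute value. By Lemma A.4(a), it is dominated by the profile of a doubly nonnegative function, with norm $o(1)$. Adding the two majorants gives $G_1$. ∎
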